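# Dynamic Spider Covers and Single-Source Wavelength Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *spider* in a digraph is a family of arc-disjoint paths from a source $s$ to distinct vertices. It models the connections that can share one wavelength in an optical network. We study how to keep a changing set of at most $k$ destinations connected to $s$ by few spiders while rerouting few connections. For every digraph, we give a randomized polynomial-time algorithm that handles arrivals and departures and never uses more than twice the currently optimal number of spiders. Against an oblivious adversary, it reroutes $O(\log^2 k)$ connections per update in expectation, independently of the size of the digraph. We also prove three lower bounds for randomized algorithms, on arrival sequences that one spider can serve offline. Using one spider can require $\Omega(k)$ reroutings per arrival, so the factor two is best possible. Using any fixed number of spiders can require $\Omega(\log k)$ reroutings per arrival. Without rerouting, $k^{1-\delta}$ spiders can be necessary, for every fixed $\delta>0$. Finally, when the requests are arbitrary groups of vertices, we maintain an $O(\log k)$-approximate spider cover deterministically, with $O(\log k)$ amortized path changes per update.

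## 1. Introduction

Let $G=(V,E)$ be a digraph with a source $s$. We assume that every vertex is reachable from $s$ and that no arc enters $s$. Following De Santis, Gargano, Hammar, Negro, and Vaccaro [1], a *spider* is a family of arc-disjoint paths from $s$ to distinct vertices, called its *terminals*. It *covers* a group $D\subseteq V\setminus\{s\}$ if one of its terminals lies in $D$. We write $\mathrm{opt}(\mathfrak D)$ for the least number of spiders covering all groups of a family $\mathfrak D$. For a vertex set $X$, we write $\mathrm{opt}(X)$ for the least number of spiders whose terminals include $X$.

A *leg* is a path from $s$ together with a positive integer, its *wavelength*. A *configuration* is a set of legs in which the legs of each wavelength form a spider. It *uses $w$ wavelengths* if all its wavelengths belong to $\{1,\dots,w\}$. A configuration *for $X$* has exactly one leg ending at each vertex of $X$, and no other legs.

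We consider two dynamic problems.

#### Dynamic Spider Routing Problem (DSRP)

The input consists of $G$, $s$, and an integer $k\ge2$. Sets of *requests* $R_0=\emptyset,R_1,R_2,\ldots\subseteq V\setminus\{s\}$ are revealed one at a time. Each has at most $k$ elements, and consecutive sets differ in at most one vertex. After seeing $R_t$, the algorithm must output a configuration for $R_t$. A vertex of $R_{t-1}\cap R_t$ is *rerouted* at time $t$ if its path or its wavelength changes. We want few wavelengths and few reroutings.

#### Dynamic Spider Cover Problem (DSCP)

Now the sequence consists of families $\mathfrak D_0=\emptyset,\mathfrak D_1,\ldots$ of at most $k$ nonempty groups, and each update adds or removes one group. The algorithm must maintain a configuration covering $\mathfrak D_t$. We want few wavelengths and few newly established legs.

For randomized algorithms the adversary is *oblivious*: the sequence is fixed independently of the algorithm's random choices. Throughout, $L=\lceil\log_2k\rceil$.

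### 1.1. Motivations

In an optical network without wavelength converters, a connection keeps one wavelength along its whole path. Connections sharing an arc need different wavelengths. For a single source, Beauquier, Hell, and Pérennes [2] showed that this costs nothing: $\mathrm{opt}(X)$ equals the least possible maximum number of paths on an arc, and it can be computed in polynomial time. The Spider Cover Problem of [1] extends this setting to groups of destinations.

Both results assume that all requests are known in advance. When destinations join and leave, recomputing a solution may interrupt almost every existing connection. It is therefore natural to ask how much of the static guarantee survives if only a few connections may be disturbed.

The following digraph shows the difficulty and will also give our lower bounds. The *funnel* $F(w,N)$ is built from the grid $\{1,\dots,w\}\times\{1,\dots,N\}$, with arcs

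$$(i,j)\to(i,j+1),\qquad (i,j)\to(i-1,j).$$

Input vertex $i$ has one arc to $(i,1)$, and output vertex $j$ has one arc from $(1,j)$. Each grid vertex is split into an entry and an exit joined by one arc, so arc-disjoint paths cannot share a grid vertex. The input used by a path is its *lane*. The funnel has two properties.

**(F1)** Any outputs $j_1<\dots<j_r$, with $r\le w$, can be reached by disjoint paths. The $i$th path follows row $i$ to column $j_i$ and then follows that column.

**(F2)** Of two disjoint input-output paths, the one with the smaller lane has the smaller output. Otherwise they would cross in the planar grid.

Thus each wavelength in a funnel is a sorted array with $w$ cells, and inserting a request may force other requests to move. Maintaining one such array is the *list labeling* problem [3]. In a general digraph a path may traverse many funnels, with unrelated orders, so there are no intervals of requests that could be rebalanced as in a list.

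### 1.2. Our Results in Comparison with Previous Work

**(1)** We solve the DSRP in every digraph with $2\,\mathrm{opt}(R_t)$ wavelengths at every time $t$ and $O(\log^2k)$ expected reroutings per update (Theorem 2.6). With $O(\varepsilon^{-1}\log^2k)$ expected reroutings, $(1+\varepsilon)\,\mathrm{opt}(R_t)+O(\log k)$ wavelengths suffice at each time with probability at least $1-1/k$ (Theorem 2.7). Both follow from a result that needs no extra wavelengths: the optimal number suffices if each request may be blocked independently with probability $\varepsilon$ (Theorem 2.5).

We know of no earlier algorithm for general digraphs combining a constant ratio with polylogarithmically many rerouted paths. For arrivals, the transformations of Bentley and Saxe [4] give ratio $O(\log k)$ with $O(\log k)$ amortized reroutings, or ratio $C$ with $O(Ck^{1/C})$.

Other related results concern congestion, which is a weaker requirement than a wavelength assignment. Awerbuch, Azar, Plotkin, and Waarts [5] obtain a logarithmic ratio with logarithmically many reroutings, for arbitrary source-destination pairs. Gupta, Kumar, and Stein [6] obtain a constant ratio for arrivals with one source. They count rerouted arcs and compare this number with the total length of an offline solution.

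Our bound has the same order as the classical bound for list labeling [3]. For one array of linear size, that bound is optimal for deterministic algorithms [7], while randomized algorithms achieve a nearly logarithmic bound [8].

**(2)** We prove three lower bounds. All hold for randomized algorithms, acyclic digraphs, and sequences of $k$ arrivals with optimum one.

- One wavelength can require $\Omega(k)$ reroutings per arrival (Theorem 3.1). Hence no ratio below two is possible with polylogarithmic rerouting. In contrast, a maximum bipartite matching can be maintained under one-sided arrivals with $O(\log^2 n)$ amortized changes [9].
- $C$ wavelengths can require $\Omega(\log k/\log(2C))$ reroutings per arrival (Theorem 3.2).
- Without rerouting, $k^{1-\delta}$ wavelengths can be necessary in a digraph of size polynomial in $k$, for every fixed $\delta>0$ (Theorem 3.3). Bartal, Fiat, and Leonardi [10] proved polynomial lower bounds for online path coloring with many sources. Here one source suffices.

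**(3)** For arbitrary groups we maintain a $(2L+3)$-approximate spider cover deterministically, establishing $O(\log k)$ legs per update in the amortized sense (Theorem 4.1). This is within a constant factor of the static ratio in [1].

The main algorithm stores paths for some requests that it does not actually serve. These requests are chosen at random, and an augmentation stops when it can take over one of their paths. Each time scale has its own independent supply of such paths, which is restored when the work at that scale is undone. Cutting alternating paths at random is familiar from edge coloring [11], and the binary schedule comes from the logarithmic method [4].

## 2. An Algorithm for the Dynamic Spider Routing Problem

We first show how to stop an augmentation early. We then give an algorithm that serves all requests except a random subset, and finally use it to serve every request.

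### 2.1. Truncating an Augmentation

Call $X$ *$w$-reachable* if $\mathrm{opt}(X)\le w$. We use a slight variant of a construction in [1]. The digraph $H_w$ consists of $w$ copies of $G$ with their sources identified. For each $v\ne s$ it also has a sink $\hat v$, with one arc from every copy of $v$.

Configurations for $X$ using $w$ wavelengths correspond to arc-disjoint paths in $H_w$ from $s$ to the sinks $\hat x$, $x\in X$. The wavelength of a path is the copy containing its first arc. Consequently, the $w$-reachable sets form a matroid [1, Lemma 2.4], whose rank function $\rho_w$ is computable by maximum flow. Define the *deficiency*

$$d_w(X)=|X|-\rho_w(X),\qquad d_0(X)=|X|. \tag{2.1}$$

**Lemma 2.1.** *We have $d_w(X)=0$ if and only if $w\ge\mathrm{opt}(X)$. For $v\notin X$, the difference $d_w(X\cup\{v\})-d_w(X)$ is zero or one. If it is zero, then $Y\cup\{v\}$ is $w$-reachable for every $w$-reachable $Y\subseteq X$.*

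*Proof.* The first two statements follow from the definition of rank. If the difference is zero, then $v$ is outside the span of $X$, and therefore outside the span of $Y$. □

**Lemma 2.2.** *Let $Q$ be a configuration for $X$ using $w$ wavelengths. Suppose that $v\notin X$ and that $X\cup\{v\}$ is $w$-reachable. In polynomial time one can find distinct vertices $x_1,\dots,x_r\in X$, with $r\ge0$, and perform any one of the following operations.*

*(a) Add a leg to $v$, changing only the legs of $x_1,\dots,x_r$.*

*(b) For any chosen $j\in\{1,\dots,r\}$, add a leg to $v$ and delete the leg of $x_j$, changing only the legs of $x_1,\dots,x_{j-1}$.*

*The result is a configuration using $w$ wavelengths. The number of legs of each wavelength is unchanged, except that in (a) one wavelength gains a leg.*

*Proof.* Regard the legs as paths $P_x$ in $H_w$. Since $X\cup\{v\}$ is $w$-reachable, the residual digraph of their flow contains a simple path $A$ from $s$ to $\hat v$. It consists of unused arcs and reversed arcs of the paths $P_x$. Read $A$ backwards from $\hat v$, and list the vertices $x$ in the order in which a reversed arc of $P_x$ is first encountered. This defines $x_1,\dots,x_r$.

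For (a), augment the flow formed by $P_{x_1},\dots,P_{x_r}$ along $A$. The resulting $0/1$ flow avoids the arcs of all other legs. Decompose it into paths and discard cycles.

For (b), let $A'$ be the suffix of $A$ following its last reversed arc of $P_{x_j}$. It starts at a vertex $u\ne s$ of $P_{x_j}$, and all its reversed arcs belong to $P_{x_1},\dots,P_{x_{j-1}}$. Take the flow formed by these $j-1$ paths and the portion of $P_{x_j}$ from $s$ to $u$, and augment it along $A'$. We obtain a $0/1$ flow delivering one unit to each of $\hat x_1,\dots,\hat x_{j-1},\hat v$. It avoids the arcs of the legs that are to remain unchanged, and we decompose it as before.

In (a) the set of used arcs leaving $s$ gains one arc, and in (b) it stays the same. Since no arc enters $s$, this set determines the number of legs of each wavelength. □

### 2.2. The Routing Algorithm

Fix $0<\varepsilon<1$ and define $p$ by $(1-p)^L=1-\varepsilon$. Then $p\ge\varepsilon/L$. Give every vertex $v$ bits $z_0(v),\dots,z_{L-1}(v)$, all independent and each equal to one with probability $p$. A vertex is *marked* if at least one of its bits is one. Thus vertices are marked independently with probability $\varepsilon$. Equivalently, the marks may be supplied first, and the bits drawn conditionally on them.

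Before starting, insert a number of idle steps chosen uniformly from $\{0,\dots,2^L-1\}$, independently of the bits, and renumber time accordingly. The *level* of a time $t$ is the largest $\ell\le L$ such that $2^\ell$ divides $t$. If $\ell<L$, the *parent* of $t$ is $t-2^\ell$. Its level is greater than $\ell$.

The algorithm computes an internal configuration $Q_t$ from that of the parent of $t$, discarding all work done in between.

> **Algorithm 1: DYN_SP at time $t$.**
>
> Let $\ell$ be the level of $t$, let $b=2^\ell$, and let $a_t$ be the least $w\ge0$ with $d_w(R_t)\le b$.
>
> **(1)** If $\ell=L$, set $Q=\emptyset$ and declare all of $R_t$ *pending*.
>
> Otherwise let $t'=t-b$. Let $Q$ consist of the legs of $Q_{t'}$ that end in $R_t$ and have wavelength at most $a_t$. The pending vertices are those of $R_t\setminus R_{t'}$, together with those of $R_t$ whose leg in $Q_{t'}$ has wavelength greater than $a_t$.
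>
> **(2)** Let $Y_0$ be the terminal set of $Q$. List the pending vertices as $v_1,\dots,v_h$, and put $Y_i=Y_0\cup\{v_1,\dots,v_i\}$.
>
> **(3)** For $i=1,\dots,h$:
>
> (i) Find the least $w_i\ge a_t$ with $d_{w_i}(Y_i)=d_{w_i}(Y_{i-1})$.
>
> (ii) Apply Lemma 2.2 to $v_i$ and the legs of $Q$ of wavelength at most $w_i$, obtaining $x_1,\dots,x_r$.
>
> (iii) If $\ell<L$, inspect $z_\ell(x_1),z_\ell(x_2),\ldots$ until a one is found. If it is found at $x_j$, perform operation (b) for $j$. If none is found, or if $\ell=L$, perform operation (a).
>
> **(4)** Set $Q_t=Q$. **Output** its legs that end at unmarked vertices.

All ties are broken by fixed rules. The threshold $a_t$ allows the number of wavelengths to decrease when the optimum decreases.

**Lemma 2.3.** *DYN_SP is well defined and takes polynomial time per update. The configuration $Q_t$ is a configuration for a subset of $R_t$ containing every unmarked request. For every $w\ge a_t$,*

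$$Q_t\text{ has at most }d_w(R_t)\text{ legs of wavelength greater than }w. \tag{2.2}$$

*In particular, $Q_t$ uses $\mathrm{opt}(R_t)$ wavelengths.*

*Proof.* We have $a_t\le\mathrm{opt}(R_t)$. At $w=\mathrm{opt}(R_t)\le k$, both deficiencies in step (i) vanish, so $w_i$ exists. Before iteration $i$, the terminals of $Q$ lie in $Y_{i-1}$. Lemma 2.1 therefore gives the hypothesis of Lemma 2.2. The whole update requires polynomially many flow computations.

Every pending vertex receives a leg, and step (3) deletes only legs of marked vertices. By induction on $t$, every unmarked request has a leg.

Fix $w\ge a_t$. After step (1), no leg has wavelength greater than $w$. By Lemma 2.2, iteration $i$ increases the number of such legs by at most one, and only if $w_i>w$. In that case the choice of $w_i$ gives $d_w(Y_i)=d_w(Y_{i-1})+1$. The final number is thus at most $d_w(Y_h)\le d_w(R_t)$. Taking $w=\mathrm{opt}(R_t)$ proves the last statement. □

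Let $\mathrm{dist}(Q,Q')$ count the vertices whose legs differ in $Q$ and $Q'$, including vertices having a leg in only one of them. This distance satisfies the triangle inequality.

**Lemma 2.4.** *Fix the number of idle steps. If $t$ has level $\ell<L$ and parent $t'$, then*

$$\mathbb E[\mathrm{dist}(Q_{t'},Q_t)]\le 6\cdot2^\ell/p. \tag{2.3}$$

*Proof.* Put $b=2^\ell$. The sets $R_{t'}$ and $R_t$ differ in at most $b$ vertices, so

$$d_{a_t}(R_{t'})\le d_{a_t}(R_t)+b\le2b.$$

Since $t'$ has level at least $\ell+1$, it follows that $a_{t'}\le a_t$. Applying (2.2) at time $t'$, we see that at most $2b$ legs of $Q_{t'}$ have wavelength greater than $a_t$. Hence at most $3b$ vertices are pending or belong to $R_{t'}\setminus R_t$. By Lemma 2.2, every other vertex whose leg changes is inspected in step (iii).

Levels increase strictly along a chain of parents. Therefore $Q_{t'}$ is determined by the request sequence and the bits of index greater than $\ell$. Condition on those bits. Each time a vertex is inspected for the first time in the computation of $Q_t$, its bit $z_\ell$ equals one with probability $p$, conditionally on all earlier inspections in this computation.

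Let $I$ be the number of distinct inspected vertices, and let $S$ be the number of those whose bit is one. Summing over first inspections gives $\mathbb E[S]=p\,\mathbb E[I]$. A bit equal to one ends an iteration, so $S\le h\le3b$. The expected distance is at most $3b+3b/p\le6b/p$. □

**Theorem 2.5.** *Suppose that vertices are marked independently with probability $\varepsilon$, and independently of the request sequence. At every time $t$, DYN_SP serves all unmarked requests using $\mathrm{opt}(R_t)$ wavelengths. Against an oblivious adversary, each update causes at most $6L^2/\varepsilon+1$ reroutings in expectation.*

*Proof.* The first statement is Lemma 2.3. For the second, suppose that the update occurs at a time $t$ of level $\ell<L$. For $0\le j<\ell$, the time $t-2^j$ has level $j$ and parent $t-2^{j+1}$. These parent steps lead from $t-1$ to $t-2^\ell$, which is also the parent of $t$. Lemma 2.4 gives

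$$\mathbb E[\mathrm{dist}(Q_{t-1},Q_t)]\le\sum_{j=0}^{\ell}\frac{6\cdot2^j}{p}\le\frac{12\cdot2^\ell}{p}.$$

At level $L$, at most $k$ requests are rerouted. Because of the idle steps, a given update has level $\ell<L$ with probability $2^{-\ell-1}$, and level $L$ with probability $2^{-L}$. Its expected number of reroutings is at most $6L/p+k2^{-L}\le6L^2/\varepsilon+1$. □

### 2.3. Serving Every Request

**Theorem 2.6.** *The DSRP has a randomized polynomial-time algorithm that always uses $2\,\mathrm{opt}(R_t)$ wavelengths at time $t$. Against an oblivious adversary, each update causes at most $24L^2+2$ reroutings in expectation.*

*Proof.* Color each vertex red or blue by an independent fair coin. Run two copies of DYN_SP with $\varepsilon=1/2$, both on the entire request sequence. The first regards the blue vertices as marked and uses the odd wavelengths. The second regards the red vertices as marked and uses the even wavelengths.

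Each request is served by exactly one copy. Each copy, considered alone, satisfies the hypothesis of Theorem 2.5. Adding their bounds proves the theorem. □

For large optima it is better to mark fewer vertices. We control the marked set by counting flats, in the manner of Karger's sampling arguments [12]. We also use Edmonds' theorem [13]: a set $X$ in a matroid with rank function $\rho$ is a union of $\lambda$ independent sets if and only if $|Y|\le\lambda\rho(Y)$ for every $Y\subseteq X$.

**Theorem 2.7.** *For $0<\varepsilon\le1$, the DSRP has a randomized polynomial-time algorithm with the following guarantees against an oblivious adversary. Each update causes $O(L^2/\varepsilon)$ reroutings in expectation. At each time $t$, with probability at least $1-1/k$, no wavelength exceeds $(1+\varepsilon)\,\mathrm{opt}(R_t)+6L+3$.*

*Proof.* Put $q=\lceil1/\varepsilon\rceil$ and run DYN_SP with marking probability $1/(12q)$. Serve the marked requests by the algorithm of Theorem 2.6, using independent randomness. The rerouting bound follows from Theorems 2.5 and 2.6.

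Fix $t$, and put $W=\mathrm{opt}(R_t)$ and $\lambda=\lceil W/(2q)\rceil+3L$. Consider the matroid of $1$-reachable subsets of $R_t$. It has no loops and at most $k^j$ flats of rank $j$. Each such flat has at most $Wj$ elements, so its expected number of marked elements is at most $\lambda j/6$. By the Chernoff bound, it has more than $\lambda j$ marked elements with probability at most $2^{-\lambda j}\le k^{-3j}$.

Since $\sum_{j\ge1}k^{-2j}\le1/k$, Edmonds' theorem shows that the marked requests have optimum at most $\lambda$ with probability at least $1-1/k$.

Put $a=6L+3$. Reserve for the second algorithm the wavelengths $1,\dots,a$ and $a+(q+1)i$ for $i\ge1$. Give the rest to the first algorithm. On the event above, the first needs $W$ of its wavelengths and the second needs at most $2\lambda\le a+\lfloor W/q\rfloor$ of its own. None of these exceeds $a+W+W/q$. □

## 3. Lower Bounds

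Each lower bound gives a distribution on arrival sequences that does not depend on the algorithm. We may therefore fix the algorithm's random choices in the proofs. By averaging, every randomized algorithm has a fixed sequence on which the stated bound holds. We say that one vertex *feeds* another if we add an arc from the first to the second.

### 3.1. One Wavelength

**Theorem 3.1.** *For every even $k\ge2$ there are an acyclic digraph with $O(k^3)$ vertices and a random sequence of $k$ arrivals with optimum one, on which every algorithm using one wavelength makes at least $k^2/8$ reroutings in expectation.*

*Proof.* Let $h=k/2$ and take copies $F_1,\dots,F_h$ of $F(h+1,h+2)$. Call outputs $2,\dots,h+1$ the *middle outputs*. The middle outputs of $F_{i+1}$ feed inputs $1,\dots,h$ of $F_i$, in order. The source feeds every remaining input.

First request the middle outputs of $F_1$. Then, for $i=1,\dots,h$, request output $1$ or output $h+2$ of $F_i$, choosing by a fair coin. By (F1), one spider serves all requests.

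Just before the $i$th random request, $h$ distinct legs use the middle outputs of $F_i$. This is clear for $i=1$. After that request all $h+1$ inputs of $F_i$ are used, which proves the assertion for $i+1$.

By (F2), after the request the leg through middle output $j$ must use lane $j$ if output $1$ was chosen, and lane $j-1$ otherwise. Each of the $h$ old legs is thus rerouted with probability at least $1/2$. The expected total is at least $h^2/2$. □

### 3.2. A Bounded Number of Wavelengths

The remaining bounds use the same recursive sequence. Fix integers $B\ge2$ and $d\ge1$, and put $k=B^d$. Identify the *slots* $1,\dots,2^B-1$ with the nodes of a complete binary search tree. An *address* is a word of $d$ slots, and addresses are ordered lexicographically.

A *run of depth zero* requests one address. A *run of depth $j\ge1$* starts from a prefix $\pi$ of length $d-j$ and draws independent fair signs $\beta_1,\dots,\beta_B$. Let $u_1$ be the root of the search tree. For $i<B$, let $u_{i+1}$ be the right child of $u_i$ if $\beta_i=+$, and the left child otherwise. The run executes independent runs of depth $j-1$ at the prefixes $\pi u_1,\dots,\pi u_B$, in this order. These are its *blocks*. The whole sequence is one run of depth $d$.

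We use two facts.

**(S1)** The sign $\beta_i$ is independent of everything that happens up to the end of block $i$.

**(S2)** All addresses in later blocks of the run are larger than those in block $i$ if $\beta_i=+$, and smaller if $\beta_i=-$.

**Theorem 3.2.** *Let $C,d\ge1$ be integers and let $k=(64C^2)^d$. There are an acyclic digraph and a random sequence of $k$ arrivals with optimum one, on which every algorithm using $C$ wavelengths makes at least $dk/11$ reroutings in expectation. For fixed $C$, the digraph has size polynomial in $k$.*

*Proof.* Put $B=64C^2$. We define networks $N_j$ with $B^j$ inputs. The network $N_0$ is one vertex. For $j\ge1$, take the funnel $F(B^j,(2^B-1)B^{j-1})$ and divide its outputs into consecutive groups of size $B^{j-1}$, one for each slot. Each group feeds the inputs of its own copy of $N_{j-1}$. The source feeds the inputs of $N_d$, and addresses name the copies of $N_0$.

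The digraph has $O(2^{B(d+1)}k^2)$ vertices. By (F1) and induction, one spider serves the sequence.

Consider a run of positive depth whose blocks have $m$ requests each, and condition on the history before it starts. Its legs traverse a common funnel with $Bm$ lanes. At the end of each block, record the wavelength and lane of each of its requests. Call a request *stable* if it is not rerouted after the end of its block and up to the end of the run.

Given thresholds $\theta=(\theta_1,\dots,\theta_C)$, call a request *low* if its recorded lane is at most the threshold of its recorded wavelength. A request of block $i$ *agrees* with $\theta$ if it is low and $\beta_i=+$, or if it is not low and $\beta_i=-$. Let $A(\theta)$ be the number of agreeing requests.

By (S2), every address in a block of sign $+$ is smaller than every address in a block of sign $-$. Applying (F2) at the end of the run, we obtain thresholds in $\{0,\dots,Bm\}$ with which all stable requests agree.

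Round these thresholds down to multiples of the integer $\Delta=Bm/(16C)$. Stable requests of one wavelength have distinct lanes, so at most $C\Delta$ of them cease to agree. Therefore

$$\#\{\text{stable requests}\}\le\max_\theta A(\theta)+Bm/16, \tag{3.1}$$

where the maximum is over the $(16C+1)^C$ rounded vectors.

Fix one such vector. By (S1), the contribution of each block to $A(\theta)$ lies in $[0,m]$ and has conditional expectation $m/2$. The Azuma–Hoeffding inequality gives

$$\Pr[A(\theta)\ge3Bm/4]\le e^{-B/8}.$$

Since $(16C+1)^Ce^{-8C^2}\le1/2$, inequality (3.1) shows that, with probability at least $1/2$, at least $3Bm/16$ requests are unstable. Their expected number is at least $3Bm/32>Bm/11$.

The runs of each depth partition the $k$ requests. For a fixed request, the time intervals defining stability at different depths are disjoint. Summing over the $d$ depths proves the theorem. □

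For arrivals with optimum one, this bound is tight up to a constant when $C\ge(1+\log_2k)^2$. Indeed, the logarithmic method with base $B'=\lceil\sqrt C\rceil$ keeps at most $B'-1$ spiders of each size $1,B',B'^2,\ldots$, and merges $B'$ spiders of equal size whenever they occur. It uses at most $C$ wavelengths and reroutes each request at most $\log_{B'}k$ times.

### 3.3. No Rerouting

**Theorem 3.3.** *Fix $0<\delta<1$. For infinitely many $k$ there are a funnel of size polynomial in $k$, with inputs fed by $s$, and a random sequence of $k$ arrivals with optimum one, on which every algorithm without rerouting needs at least $k^{1-\delta}$ distinct wavelengths in expectation.*

*Proof.* Put

$$\alpha=\delta/2,\qquad K=3+\frac1{1-2^{-\alpha}},\qquad B=\lceil K^{1/\alpha}\rceil,\qquad k=B^d.$$

Use the funnel $F(k,(2^B-1)^d)$, whose outputs are the addresses in order, and the sequence of Section 3.2. By (F1), the optimum is one.

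For a run $U$ and a wavelength $c$, let $\omega_c(U)$ be the size of the smallest interval containing the lanes of its requests of wavelength $c$. It is zero if there are none. We claim that a run with blocks $U_1,\dots,U_B$ satisfies

$$\mathbb E\sum_{i=1}^B\omega_c(U_i)^\alpha\le K\,\mathbb E\,\omega_c(U)^\alpha. \tag{3.2}$$

Write $\omega=\omega_c(U)$. List, in time order, the lane intervals $J_1,J_2,\ldots$ of the blocks that use $c$, and give each the sign of its block. Terms referring to nonexistent intervals are taken to be zero. By (S1), each sign is fair given the past and its own interval. By (F2) and (S2), all later intervals lie above an interval of sign $+$ and below an interval of sign $-$.

Let $\tau$ be the first index whose sign differs from that of $J_1$, with $\tau=\infty$ if there is none. Clearly $|J_1|\le\omega$. Whenever an interval $J_i$ with $i\ge2$ appears and $\tau\ge i$, we have $\tau=i$ with conditional probability $1/2$. Hence

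$$\mathbb E\sum_{2\le i\le\tau}|J_i|^\alpha=2\,\mathbb E|J_\tau|^\alpha\le2\,\mathbb E\,\omega^\alpha.$$

For $j\ge0$, let $g_j$ count the lanes lying above all intervals of sign $+$ and below all intervals of sign $-$ among $J_1,\dots,J_{\tau+j}$. Set $g_j=0$ if $J_{\tau+j}$ does not exist. Then $g_0\le\omega$.

The next interval, if it exists, lies among these $g_j$ lanes. Its sign selects one of the two remaining parts uniformly. By concavity, $\mathbb E\,g_{j+1}^\alpha\le2^{-\alpha}\,\mathbb E\,g_j^\alpha$, and so

$$\mathbb E\sum_{i>\tau}|J_i|^\alpha\le\sum_{j\ge0}\mathbb E\,g_j^\alpha\le\frac{\mathbb E\,\omega^\alpha}{1-2^{-\alpha}}.$$

Adding the three estimates proves (3.2).

A run of depth zero has $\sum_c\omega_c^\alpha=1$. For the whole sequence this sum is at most $Mk^\alpha$, where $M$ is the number of distinct wavelengths. Summing (3.2) over wavelengths and runs, one depth at a time, gives

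$$k\le K^dk^\alpha\,\mathbb E[M]\le k^{2\alpha}\,\mathbb E[M].$$

Thus $\mathbb E[M]\ge k^{1-\delta}$. □

## 4. The Dynamic Spider Cover Problem

If the groups present at each time are pairwise disjoint, the DSCP reduces to the DSRP. For each group, add a sink fed by all its vertices and request that sink. Theorems 2.6 and 2.7 then apply.

Overlapping groups include Set Cover, so a constant ratio cannot be expected in polynomial time [14]. A logarithmic ratio can be maintained by a simpler method. We use the following result [1, Theorem 2.5 and Lemma 3.1]: given $w$ and a family of groups, a polynomial-time greedy algorithm finds $w$ spiders covering at least half as many groups as the best $w$ spiders.

The cover consists of *layers* $0,\dots,L-1$, initially empty, and three additional spiders.

> **Algorithm 2: DYN_COV at time $t$.**
>
> **(1)** For $j=L-1,\dots,0$, rebuild layer $j$ if $2^j$ divides $t$:
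>
> (i) Let $\mathcal U$ be the groups of $\mathfrak D_t$ not covered by higher layers.
>
> (ii) For $w=0,1,2,\ldots$, make a trial consisting of two greedy runs with $w$ spiders each: one on $\mathcal U$, and one on the groups it leaves uncovered. Accept the first trial leaving at most $3\cdot2^j$ groups uncovered.
>
> (iii) Delete redundant legs, so that the layer has at most $|\mathcal U|$ legs.
>
> **(2)** Cover each of the at most three groups left uncovered by the layers with a one-leg spider.

The additional spiders have wavelengths $1,2,3$. The remaining wavelengths are assigned cyclically to the layers.

**Theorem 4.1.** *DYN_COV is a deterministic polynomial-time algorithm for the DSCP. It uses $(2L+3)\,\mathrm{opt}(\mathfrak D_t)$ wavelengths at every time $t$, and establishes at most $(7L+3)T$ legs during the first $T$ updates.*

*Proof.* Whenever layer $j$ is rebuilt, we have $|\mathcal U|\le7\cdot2^j$. For $j=L-1$ this follows from $k\le2^L$. Otherwise layer $j+1$ was last built at most $2^j$ steps earlier. At that time the layers above $j$ left at most $6\cdot2^j$ groups uncovered. They have not changed since, and at most $2^j$ groups have arrived.

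Suppose that layer $j$ is built at time $t$, and let $t\le t^*<t+2^j$. All but at most $2^j$ groups of $\mathcal U$ belong to $\mathfrak D_{t^*}$. In the trial $w=\mathrm{opt}(\mathfrak D_{t^*})$, each greedy run therefore at least halves any excess of the number of uncovered groups over $2^j$. This trial leaves at most

$$2^j+\tfrac14\cdot6\cdot2^j<3\cdot2^j$$

groups uncovered. Thus the accepted trial has at most $2\,\mathrm{opt}(\mathfrak D_{t^*})$ spiders, for every $t^*$ in the lifetime of the layer. Summing over the layers proves the wavelength bound. When there are no groups, all layers and additional spiders are empty.

Finally, layer $j$ is rebuilt $\lfloor T/2^j\rfloor$ times, with at most $7\cdot2^j$ legs each time. Step (2) establishes at most $3T$ further legs. □

## 5. Final Comments

When the optimum is one, a second wavelength reduces the necessary rerouting from linear to polylogarithmic, in every digraph. Some rerouting remains unavoidable even with $k^{1-\delta}$ wavelengths.

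The upper bounds also hold for spiders whose paths share no vertex other than $s$, by splitting vertices. They hold for edge-disjoint spiders in undirected graphs as well. For these, replace each edge $uv$ by two new vertices $x,y$ and the arcs $ux,vx,xy,yu,yv$. Both transformations act on each leg separately and so introduce no additional reroutings.

Three questions remain open.

1. For a constant ratio, our bounds leave a gap between $\Omega(\log k)$ and $O(\log^2k)$ reroutings per update. What is the correct order?
2. Our rerouting analysis requires an oblivious adversary. Can a deterministic algorithm achieve a constant ratio with polylogarithmic rerouting?
3. We proved the factor two necessary only on instances with optimum one. Do $\mathrm{opt}(R_t)+1$ wavelengths suffice with a number of reroutings polynomial in $\mathrm{opt}(R_t)$ and $\log k$?
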